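# The Logarithmic Price of Concurrency in Self-Adjusting Tree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A concurrent SplayNet serves a batch of $m$ requests by rotating a binary search tree until the endpoints of each request have been adjacent. We show that every algorithm that does so quickly must, on some batches, perform a logarithmic factor more work than a slow schedule.

For every fixed $0<\varepsilon<1/2$ and every large power of two $m$, there is a batch on $2m$ nodes whose optimal work is $\Theta(m\log m)$ for all deadlines between $m^{\varepsilon}$ and $c\,m^{1-\varepsilon}\log m$ time-slots, and $\Theta(m)$ for all deadlines above $C\,m^{1-\varepsilon}\log m$. Here $c,C>0$ depend only on $\varepsilon$. The lower bound holds even for centralized offline schedules that choose their own initial tree.

We also prove matching offline upper bounds for batches in which each node has exactly one request. Let the deadline $T$ satisfy $\log^4m\le T\le m/\log m$ and exceed the minimum makespan by at least a factor of order $\log^2m$. Then the worst-case ratio between the optimal work with and without the deadline is $\Theta(\log\min\{T,m/T\})$.

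# 1 Introduction

## 1.1 Motivation

A SplayNet [15] keeps its nodes in a binary search tree (BST) and uses rotations to give communicating nodes a direct link. Rotations are local, so many can take place at once. Peres [13] proposed a concurrent SplayNet and stated that $m$ concurrent requests raise its amortized cost bound by a factor $O(\log m)$ over the sequential bound. Among the directions left open in [13] are a comparison of concurrency with mutual exclusion, and a version of dynamic optimality for such networks.

These directions lead to a common question. Can a better concurrent algorithm finish nearly as early as possible, while performing about as few rotations as the best sequential schedule?

## 1.2 Objectives

Our objective is to determine how much extra work a deadline forces on any algorithm. We therefore do not charge for locks, buffers or coordination. In each time-slot, any set of node-disjoint rotations may be performed. Work counts one unit per rotation and one per request.

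For a batch, let $W(T)$ be the least work that serves it within $T$ time-slots. Let $W^*$ be the least work without a deadline, and $T^*$ the least feasible deadline. The *price of concurrency* is $W(T)/W^*$. Throughout, each node is an endpoint of exactly one request and, as in [13], a request is served by a direct link.

## 1.3 Contribution

The answer to the question above is negative, and the loss is exactly logarithmic.

* **A sharp threshold** (Theorem 2 and Corollary 1). There are batches for which shortening the deadline by a constant factor raises the optimal work from $\Theta(m)$ to $\Theta(m\log m)$, although polynomially shorter deadlines remain feasible. Hence, for any fixed $\delta>0$, no algorithm guarantees both work $o(\log m)\cdot W^*$ and makespan $m^{1-\delta}\cdot T^*$.
* **Upper bounds** (Theorem 3). Every batch has an offline schedule with makespan $O(T^*+\log m)$ and work $O(m\log m)$. For every integer $P\ge2$, it also has one with makespan $O((T^*+m/P)\log^2m)$ and work $O(W^*\log\log m+m\log P)$.
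* **The price as a function of the deadline** (Theorem 4). For $m$ a large power of two and $\log^4m\le T\le m/\log m$, the worst price among batches with $T^*\le T/(C\log^2m)$ is $\Theta(\log\min\{T,m/T\})$, where $C$ is a suitable constant.

The factor $\log m$ in [13] measures the length of a round and compares two entropy upper bounds. Ours measures rotations and compares with the sequential optimum of the same batch. We do not claim that the time-slot bound of [13] is tight. We show that no fast algorithm can strengthen its logarithmic overhead to a sublogarithmic overhead against the best sequential schedule.

## 1.4 Completed Tasks

For the lower bound, we build a batch in which many intervals of keys depend on one shared string. A slow schedule pays for each symbol of the string once. We prove that a fast schedule pays for a constant fraction of the string again inside a typical interval.

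For the upper bounds, we reorder a work-optimal schedule so that a single pointer can execute it. We then group requests that are close in this order and can be linked at the same time.

## 1.5 Organization

Section 2 reviews earlier work and Section 3 gives the model. Section 4 describes the hard batches and the routines used by our schedules. Section 5 proves the bounds, and Section 6 lists open questions.

# 2 Related Work

In [15], Schmid et al. extend splay trees [17] to requests between pairs of nodes. They prove an entropy upper bound, and lower bounds for static networks based on entropy, cuts and expansion. The concurrent design of [13] was followed by DiSplayNet [14], which is evaluated by both work and makespan. We know of no earlier lower bound that trades one of these measures against the other. Our proofs do not depend on the analyses in [13, 14].

Rotations correspond to flips in a triangulated polygon [18], and concurrent rotations to the simultaneous flips of Galtier et al. [11]. In [2], Bose et al. connect any two plane triangulations by $O(\log n)$ simultaneous flips with $O(n)$ flips in total. For a single target, then, the best worst-case time and work are attained together. Lemma 1 is their outerplanar argument, phrased for trees. It is also known that one simultaneous flip changes the number of crossings of a segment by at most a constant factor (see [10]). Lemma 6 is a form of this fact.

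Our counting lemma adapts the short encodings of Sleator, Tarjan and Thurston [19]. Encoding a whole schedule cannot give our bound, because the hard batches have descriptions of $O(m)$ bits. We instead encode the history of one interval of keys, and use the deadline to limit the information that enters it. The cheap schedule for these batches is a version of the linear-cost sweep of a perturbed grid [3].

In [1], Blelloch and Dobson introduce the log-interleave bound. They show that it is within a factor $O(\log\log n)$ of Wilber's bound [20], the factor familiar from Tango trees [6], and they attain it with a parallel mergesort. We use their way of charging for runs, implemented with treaps [16]. In sorting, unrelated subproblems can always proceed together. In a network they share one tree, and crossing requests exclude each other. Background on the sequential BST model can be found in [4, 5, 12].

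# 3 Model and Background

Logarithms are in base 2, and $m\ge4$.

**Definition 1. Network model:** The network is a BST on the keys $1,\dots,n$, where $n=2m$. For a node $u$, let $a(u)$ and $b(u)$ be the integers such that the subtree of $u$ consists of the keys strictly between them.

**Definition 2. Rotation:** Let $u<v$. Node $u$ is the left child of $v$ exactly when $(a(u),b(u))=(a(v),v)$. Node $v$ is the right child of $u$ exactly when $(a(v),b(v))=(u,b(u))$. A rotation of the edge $uv$ exchanges these two situations:

* if $u$ moves up, then $b(u)\leftarrow b(v)$ and $a(v)\leftarrow u$;
* if $v$ moves up, then $a(v)\leftarrow a(u)$ and $b(u)\leftarrow v$.

No other value changes. Consequently, a rotation neither creates nor alters an edge between two other nodes, and rotations on disjoint pairs commute.

The triangles $(a(u),u,b(u))$ triangulate the convex polygon with vertices $0,\dots,n+1$. This is a bijection between BSTs and triangulations. Adjacent nodes correspond to triangles with a common side, and rotations correspond to flips [18].

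**Definition 3. Batch $\mathcal F$:** A batch is a set of $m$ requests $(s,d)$, written with $s<d$, such that each key belongs to exactly one request. For $E\subseteq\mathcal F$, $V(E)$ is the set of endpoints of $E$. Requests $(s,d)$ and $(s',d')$ *cross* if $s<s'<d<d'$ or $s'<s<d'<d$.

**Definition 4. Schedule:** A schedule of *makespan* $T\ge1$ is a sequence of trees $\mathcal T_0,\dots,\mathcal T_T$. In time-slot $\tau$, the tree $\mathcal T_\tau$ is obtained from $\mathcal T_{\tau-1}$ by rotating a set of node-disjoint edges. Each request must be an edge of some $\mathcal T_\tau$ with $\tau\ge1$, and it is *served* in the first such time-slot. The *work* is $m$ plus the number of rotations.

A zig-zig or zig-zag consists of two rotations, and simultaneous splay steps in [13] have disjoint participants. An execution in that model lasting $T$ time-slots is therefore a schedule of makespan at most $2T$.

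**Definition 5. Optimal costs:** Fix $\mathcal T_0$ and $\mathcal F$. Then $T^*$ is the least makespan, $W(T)$ is the least work at makespan at most $T$, and $W^*=\min_TW(T)$. Note that $W^*\ge m$, and that $W^*$ is attained with at most one rotation per time-slot. None of our constants depends on $\mathcal T_0$.

**Definition 6. Runs:** For sets of keys $S'\subseteq S$, a *run* of $(S,S')$ is a maximal set of consecutive elements of $S$ that lie all inside $S'$ or all outside it.

We use the following known result, for the upper bounds only.

**Theorem 1** ([20, 5, 7])**.** *Suppose a pointer moves in a BST on $n$ keys, paying one unit to cross or rotate an edge at its current node. Suppose that, at total cost $K$, it visits the keys of a permutation $\pi_1,\dots,\pi_n$ in this order, with other visits allowed in between. Let $D$ be any full binary tree with leaves $\pi_1,\dots,\pi_n$ from left to right. For an inner node $w$ of $D$, let $\operatorname{alt}(w)$ be the number of runs of $(S,S')$, where $S$ is the set of keys below $w$ and $S'$ is the set below its left child. Then $\sum_w\operatorname{alt}(w)=O(K+n)$.*

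This is Wilber's first bound [20] with keys and times exchanged, which the geometric view of [5] permits; see also [1, Section 2]. The pointer need not return to the root between visits, because such a pointer can be simulated in the standard BST model with constant overhead [7].

# 4 Design Overview

We define the hard batches (Section 4.1), and then give routines for reconfiguring the tree (Section 4.2) and for bringing a set of keys to its top (Section 4.3).

## 4.1 Shift batches

**Definition 7. Shift batch $\mathcal F_c$:** Let $r\ge1$ and $N\ge24$ be integers, and put
$$g=2^r,\qquad k=g^3,\qquad m=kN.$$
For $0\le x<k$ and $1\le t\le N$, define the keys
$$s(x,t)=xN+t,\qquad d(x,t)=n+1-s(x,t).$$
For a string $c\in\{0,\dots,g-1\}^N$, the batch $\mathcal F_c$ consists of all requests
$$\Big(s(x,t),\ d\big((x+g^2c_t)\bmod k,\ t\big)\Big).$$

The sources are the keys $1,\dots,m$. For fixed $x$, the keys $s(x,\cdot)$ form a *source column* and the keys $d(x,\cdot)$ form a *destination column*. Each column is an interval. The $2k$ keys with second coordinate $t$ form *row* $t$.

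**Definition 8. Blocks and boundaries:** For $0\le j<g$, *block* $j$ is the interval of keys $d(y,t)$ with $\lfloor y/g^2\rfloor=j$. The number $n+1$ is added to the block containing $n$. There are $g-1$ *boundaries* between neighboring blocks.

The partner of $s(x,t)$ lies in block $(\lfloor x/g^2\rfloor+c_t)\bmod g$. Thus the blocks of the partners of any one source column determine the whole string $c$.

## 4.2 Reconfiguration routines

**Lemma 1** (after [2])**.** *If two BSTs differ in the pair $(a(u),b(u))$ for at most $q\ge1$ nodes, then one can be turned into the other with $O(q)$ rotations in $O(\log 2q)$ time-slots.*

*Proof.* Remove the triangles common to both triangulations. What remains is a collection of convex polygons with at most $q$ triangles in total, and these can be treated concurrently. Since schedules are reversible, it suffices to turn an arbitrary BST on $q$ nodes into a right path.

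A tree with $j$ nodes and $\ell$ leaves has $j-2\ell+1$ nodes with one child, lying on at most $2\ell-1$ maximal paths. These paths contain at least $(j-6\ell)/3$ disjoint triples of consecutive nodes. Balancing a triple takes at most two rotations and creates a leaf. So after two time-slots there are at least $j/6$ leaves. Set the leaves aside and repeat on the remaining nodes. This takes $O(q)$ rotations and $O(\log 2q)$ stages. A node has only descendants that were set aside before it, so the resulting height is $O(\log 2q)$.

Now, in each time-slot, rotate every node of the right spine with its left child, if it has one. Each rotation adds a node to the spine, and each time-slot reduces the largest distance from the spine by one. ∎

**Lemma 2.** *Requests served in the same time-slot do not cross. Conversely, if $E$ is non-crossing, some BST on $V(E)$ has every request of $E$ as an edge.*

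*Proof.* If $s<d$ are adjacent, the keys strictly between them form a subtree hanging from one of them. These keys have no neighbor outside $[s,d]$.

For the converse, make the smallest key $s$ the root and its partner $d$ the right child. Every other request lies entirely between $s$ and $d$ or entirely beyond $d$. Build the two subtrees of $d$ recursively. ∎

## 4.3 Exposing a set of keys

**Definition 9. Exposure:** Fix a uniformly random order of the keys. We maintain a stack of sets $\{1,\dots,n\}=S_0\supseteq S_1\supseteq\dots\supseteq S_j$. A key has higher priority if it belongs to more of these sets, and ties are broken by the random order. The network is the treap for these priorities. That is, $a(u)$ and $b(u)$ are the nearest keys of higher priority on each side of $u$, or $0$ and $n+1$ if there are none.

The set $S_j$ is *exposed*: it forms a connected top part of the tree. To *expose* $S'\subseteq S_j$ is to push $S'$ and move to the new treap. Reversing these rotations *undoes* the exposure.

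By Lemma 1, the treap for $S_0$ is reached from $\mathcal T_0$ with $O(m)$ rotations in $O(\log m)$ time-slots. The sets we expose never depend on the random order, and our time bounds hold for every order. A bound on the expected total work therefore yields one schedule meeting both bounds.

**Lemma 3.** *If $S$ is exposed, then exposing $S'\subseteq S$ takes $O(\log m)$ time-slots and $O\big(\sum_R\log(2|R|)\big)$ expected rotations, where $R$ ranges over the runs of $(S,S')$.*

*Proof.* For $u\notin S$, the set of keys of higher priority does not change. The order of priorities within a run $R$ does not change either. So $u\in R$ keeps $a(u)$ and $b(u)$ whenever $R$ contains a key of higher priority on each side of $u$. The other keys of $R$ are its prefix maxima and suffix maxima. Their expected number is at most $2(1+\ln|R|)$. Apply Lemma 1. ∎

We will bound such sums as follows. If at most $q$ positive numbers $x_i$ have sum at most $L$, then for every $y\ge1$,
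$$\sum_i\log(2x_i)\le q\log(2y)+L/y, \tag{1}$$
because $\log(x_i/y)\le x_i/y$.

**Lemma 4.** *Suppose $V(E)$ is exposed and $E$ is partitioned into $\chi$ nonempty non-crossing sets. Then $E$ can be served, and the tree restored, in $O(\chi\log m)$ time-slots with $O(|E|\log2\chi)$ expected rotations.*

*Proof.* For each set $G$ of the partition, expose $V(G)$, rearrange it into the tree of Lemma 2, and reverse both steps. The rearrangement changes $a$ and $b$ only on $V(G)$, so it takes $O(|G|)$ rotations. The exposure has at most $4|G|+1$ runs. By (1) with $y=|E|/|G|$, it takes $O(|G|\log(2|E|/|G|))$ expected rotations. By concavity, these terms sum to $O(|E|\log2\chi)$. ∎

# 5 Concurrency Analysis

Section 5.1 gives a cheap schedule and a fast schedule for every shift batch. Section 5.2 shows that, during $r$ time-slots, most source columns can reach only one block. Section 5.3 turns this into the lower bound (Theorem 2). Section 5.4 proves the upper bounds (Theorem 3), and Section 5.5 combines the two (Theorem 4).

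## 5.1 Cheap schedules and fast schedules

**Lemma 5.** *Every shift batch has a schedule with makespan $O(rN)$ and work $O(m)$. It also has one with makespan $O(g\log m)$ and work $O(rm)$.*

*Proof.* Classify the requests by the value of $c_t$ and by whether $x+g^2c_t<k$. Within a class, the sum of the two endpoints is constant, so the class is non-crossing. There are at most $2g$ classes, and Lemma 4 gives the second schedule.

For the first, define trees $\mathcal U_1,\dots,\mathcal U_N$. In $\mathcal U_t$, the rows $1$, $t$ and $N$ form the top part, in any shape. In each column, the rows strictly between $1$ and $t$ hang from it as a path starting at row $t-1$. The rows strictly between $t$ and $N$ hang as a path starting at row $t+1$.

If $1<t'<t$, the subtree of a key in row $t'$ consists of rows $2,\dots,t'$ of its column. If $t<t'<N$, it consists of rows $t',\dots,N-1$. Hence $\mathcal U_t$ and $\mathcal U_{t+1}$ differ in $(a,b)$ only on rows $1,t,t+1,N$, that is, on at most $8k$ nodes.

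Move to $\mathcal U_1$ and visit these trees in order. At $\mathcal U_t$, the requests of row $t$ form at most two non-crossing sets. Serve each by rearranging the at most $6k$ top nodes so that the tree of Lemma 2 is on top, and then return to $\mathcal U_t$.

By Lemma 1, each row takes $O(k)$ rotations and $O(\log k)=O(r)$ time-slots. The initial move takes $O(m)$ rotations and $O(\log m)=O(rN)$ time-slots. ∎

## 5.2 Speed of reconfiguration

**Lemma 6.** *Suppose $b(u)=v$ in one tree of a schedule. In the tree $i$ time-slots earlier or later, at most $2^i-1$ nodes $z$ satisfy $u<z<v<b(z)$.*

*Proof.* For $i=0$, every $z$ between $u$ and $v$ is a descendant of $u$, so $b(z)\le v$.

Suppose $z$ starts to satisfy the condition in some time-slot. By Definition 2, $z$ was rotated with the node $z'=b(z)\le v$, and $b(z')>v$. So either $z'=v$, or $z'$ already satisfied the condition. Distinct nodes $z$ have distinct partners $z'$. One time-slot therefore raises the count from $f$ to at most $2f+1$. The same argument applies to the reversed schedule. ∎

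**Definition 10. Windows and spanning:** Consider a schedule for a shift batch. Divide its trees into *windows* of $r$ consecutive trees, the last possibly shorter. A source $u$ is *active* in a tree if $b(u)>m$. It then *points to* the block containing $b(u)$. A source column *spans* a boundary in a window if, during the window, its nodes point to blocks on both sides of the boundary, not necessarily at the same time.

**Lemma 7.** *In any window, each boundary is spanned by at most $rg/2$ source columns.*

*Proof.* Take the leftmost column that spans the boundary. In some tree of the window it has an active node $u$ with $v=b(u)$ to the left of the boundary. Every other spanning column contains, in some tree of the window, a node $z$ with $u<z<v<b(z)$. By Lemma 6, each tree of the window has at most $2^{r-1}-1$ such nodes. The number of spanning columns is thus at most $1+r(g/2-1)\le rg/2$. ∎

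## 5.3 The lower bound

**Definition 11. Register program:** A register program starts from any BST on a fixed set of $\nu$ keys. Each node has a register with a value in $\{0,\dots,g-1\}$, initially $0$. The program is a sequence of operations of four types:

* *rotate* an edge;
* *copy* the register of a parent into that of its child;
* *write* a specified value into one register;
* *output* one register.

Each node outputs at most once. The *result* is the partial map from nodes to the values they output.

**Lemma 8.** *Programs with at most $L$ operations, of which at most $\mu$ are writes, have at most $2^{8L+6\nu}g^\mu$ different results.*

*Proof.* We follow the method of [19]. For each node, list the types of its operations in order. For a rotation or copy, also record whether the other node is its parent, left child or right child at that moment. With an end-of-list mark, this uses nine symbols, and the concatenated lists have length at most $2L+\nu$. Record the initial tree and the written values as well. The number of possible records is at most $4^\nu16^{2L+\nu}g^\mu=2^{8L+6\nu}g^\mu$.

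It remains to decode the result from the record. Two consecutive operations on disjoint sets of nodes can be exchanged without changing the record or the result. The decoder looks for one of two situations in the current tree:

1. the list of some node starts with a write or an output;
2. for some edge, the first entries of the two lists refer to each other.

If any operation remains, the first one produces such a situation.

In situation 1, the operation can be moved to the front of the program. In situation 2, consider the first remaining operation that involves either end of the edge. The operations before it leave the edge intact. It is the first entry of one of the two lists, so it acts on this edge. Hence it is the first entry of both lists, and it too can be moved to the front.

The decoder executes the operation, deletes its entries and repeats. By induction it obtains the result. ∎

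**Theorem 2.** *There is a constant $C_0$ such that, for all $r\ge1$ and $N\ge24$, the following hold.*

*(a) Every shift batch has $W(T)=O(m)$ for $T\ge C_0rN$.*

*(b) Every shift batch has $W(T)=O(rm)$ for $T\ge C_0g\log m$.*

*(c) For all but a fraction $g^{-N/8}$ of the strings $c$, every schedule for $\mathcal F_c$ with makespan at most $rN/48$, from any initial tree, has work greater than $rm/512$.*

*Proof.* Parts (a) and (b) are Lemma 5. For (c), suppose $\mathcal F_c$ has a schedule with makespan $T\le rN/48$ and work $K\le rm/512$. We show that $c$ is determined by a column index and the result of a short register program.

**Normalization.** After each time-slot, insert two more. The first rotates each newly served request whose source is the parent of its destination. The second undoes these rotations. The new schedule has trees $\mathcal T_0,\dots,\mathcal T_{3T}$ and at most $(K-m)+2m\le2K$ rotations. Every request $(s,d)$ now has $b(s)=d$ in some tree. The number of windows is at most $3T/r+1\le N/16+1$.

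**The tree of a column.** Fix a source column $X$. A network tree induces a BST on $X$, in which the subtree of $u$ consists of the keys of $X$ between $a(u)$ and $b(u)$. By Definition 2, a rotation with both nodes in $X$ is a rotation of the induced tree. Since $X$ is an interval, any other rotation leaves the induced tree unchanged. Add a permanent root $*$, smaller than all keys of $X$, whose right child is the root of the induced tree.

The subtree of an active node contains all larger keys of $X$, so the node lies on the right spine. Its ancestors in $X$ have $b$-values at least as large. Therefore the active nodes form an initial segment of the right spine below $*$. Going down this segment, the blocks they point to stay the same or move left.

**The program of a column.** For $\tau=0,\dots,3T$, do the following.

1. If $\tau\ge1$, perform the rotations of time-slot $\tau$ that have both nodes in $X$.
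2. If $\mathcal T_\tau$ starts a window, write into $*$ the rightmost block to which a node of $X$ points during that window, if there is one.
3. Visit the active nodes from the top down. If a node's register differs from the block it points to, correct it. Use a copy if its parent holds the required value, and a write otherwise.
4. Each node $s$ for which $b(s)$ equals its partner for the first time outputs its register.

Each node of $X$ outputs the block of its partner. So the result and the index of $X$ determine $c$.

**Number of writes.** A write in step 3 occurs only where the block changes along the path that starts at $*$. Along this path the blocks move only to the left, and all of them are pointed to during the window. Each change therefore passes a boundary that $X$ spans, and different changes pass different boundaries.

By Lemma 7, the programs of all $k$ columns together make at most
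$$k+r\cdot(g-1)\cdot\frac{rg}{2}\le2k$$
writes per window. Here we used $r^2\le2g$ and $k=g^3$. They make at most $2k(N/16+1)$ writes in total.

**Number of operations.** Let $I_X$ count the pairs consisting of a rotation and a node of $X$ taking part in it. Then $\sum_XI_X\le4K$. For $\tau\ge1$, a node needs a correction only if its $b$-value has just changed. So the program of $X$ has at most $I_X/2$ rotations and at most $I_X+N$ copies.

Fewer than half of the columns have $I_X>8K/k$. Fewer than half make more than $4(N/16+1)$ writes. Choose a column in neither group. Its program makes at most $N/4+4\le N/2$ writes. Since $K\ge m=kN$, its number of operations is at most
$$\tfrac32I_X+\tfrac52N\le 15K/k\le15rN/512.$$
Its number of nodes is $\nu=N+1$, and $6\nu\le7N\le7K/k\le7rN/512$.

**Counting.** By Lemma 8, the number of strings $c$ that admit such a schedule is at most
$$k\cdot2^{127rN/512}\cdot g^{N/2}\le g^{3+3N/4}\le g^{7N/8},$$
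where the last step uses $N\ge24$. There are $g^N$ strings in all. ∎

**Corollary 1.** *Fix $0<\varepsilon<1/2$. There are $c_1,c_2>0$ such that, for every sufficiently large power of two $m$, some batch has $T^*\le m^\varepsilon$ and*
$$W(T)=\begin{cases}\Theta(m\log m)&\text{if } m^\varepsilon\le T\le c_1m^{1-\varepsilon}\log m,\\[2pt] \Theta(m)&\text{if } T\ge c_2m^{1-\varepsilon}\log m.\end{cases}$$
*In particular, every schedule for this batch with makespan at most $m^{1-2\varepsilon}T^*$ has work $\Omega(\log m)\cdot W^*$. The implied constants depend only on $\varepsilon$.*

*Proof.* Apply Theorem 2 with $r=\lfloor(\varepsilon/3)\log m\rfloor$ and $N=m/8^r$. Then $rN=\Theta(m^{1-\varepsilon}\log m)$, and $C_0g\log m\le m^\varepsilon$ for large $m$. ∎

## 5.4 Upper bounds

We return to arbitrary batches. A work-optimal schedule may perform consecutive rotations in distant parts of the tree, so Theorem 1 does not apply to it directly. We first reorder it.

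**Lemma 9.** *The requests of any batch can be ordered as $(s_1,d_1),\dots,(s_m,d_m)$ so that a pointer as in Theorem 1 visits $s_1,d_1,\dots,s_m,d_m$ at cost $O(W^*)$.*

*Proof.* Write a work-optimal schedule as a sequence of $W^*$ operations, each a rotation or the service of a request. Each acts on two nodes that are adjacent at that moment. Call an operation *ready* if no earlier remaining operation shares a node with it. A ready operation can be moved to the front, so it can be executed now. Doing so does not affect the readiness of operations that avoid its two nodes.

Call a subtree *clean* if no ready operation has both nodes in it. Given a subtree whose two child subtrees are clean, we clean it as follows:

> While a ready operation acts on the top node and one of its children, execute it, and then recursively clean the subtree of whichever of the two nodes is now lower.

After the operation, the three subtrees hanging from its two nodes are still clean, so the recursive call is legitimate. When that call returns, both child subtrees of the top node are clean again. When the loop ends, the whole subtree is clean.

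Apply this procedure in postorder, starting from $\mathcal T_0$. At the end no operation is ready, so none remains. Each operation causes one recursive call and $O(1)$ pointer moves, and at a service the pointer visits $s$ and then $d$. The total cost is $O(n+W^*)=O(W^*)$. ∎

The next lemma treats sets in which few requests can be linked at once.

**Lemma 10.** *Let $E\ne\emptyset$ contain no more than $\alpha$ pairwise non-crossing requests and no more than $\omega$ pairwise crossing requests. If $V(E)$ is exposed, then $E$ can be served, and the tree restored, in $O(\omega\log^2m)$ time-slots with $O(|E|\log(\alpha\log m))$ expected rotations.*

*Proof.* Write keys with $\lambda=\lceil\log(n+1)\rceil$ bits. The *prefix* of a request is the longest common prefix of its endpoints. Define a partial order by $(s,d)\prec(s',d')$ if the two prefixes are equal, $s<s'$ and $d<d'$.

Comparable requests cross. Incomparable requests whose prefixes have equal length are nested or lie in disjoint intervals, so they do not cross. Thus chains have size at most $\omega$ and antichains have size at most $\alpha\lambda$. By Dilworth's theorem [8], we may fix a partition of $E$ into at most $\alpha\lambda$ chains.

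The *height* of a request is the size of a longest chain ending at it. Group the requests into *layers* by height and prefix length. There are at most $\omega\lambda$ nonempty layers. Each is non-crossing and so has size at most $\alpha$.

List the layers by non-decreasing height. Cut the list between layers into *epochs* of between $B=\alpha\lambda^2$ and $2B$ requests, where the last epoch may be smaller. Each chain meets each epoch in a contiguous piece.

For each epoch $G$, expose $V(G)$, serve its layers by Lemma 4, and undo the exposure. This takes $O(\omega\lambda\log m)$ time-slots in total. An epoch has at most $2B$ layers, so the calls to Lemma 4 take $O(|E|\log B)$ expected rotations.

It remains to bound the exposures of the epochs. If there is only one epoch, its exposure changes nothing. Otherwise there are at most $2|E|/B$ epochs.

Each chain gives two increasing sequences of keys, its smaller endpoints and its larger endpoints. Let $\gamma(u)$ be the difference of ranks in $V(E)$ between $u$ and its successor in its sequence, or $1$ if it has no successor. Then $\sum_u\gamma(u)\le2\alpha\lambda|V(E)|$. The runs $R$ of $(V(E),V(G))$ are of three kinds, and we sum $\log(2|R|)$ over all epochs for each kind.

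1. *Runs inside $V(G)$.* Since $\log(2|R|)\le|R|$, they contribute at most $|V(E)|$.
2. *Runs outside $V(G)$ that directly follow a key $u\in V(G)$ whose successor is also in $V(G)$.* Here $|R|\le\gamma(u)$, and each $u$ is used at most once. By (1) with $y=\alpha\lambda$, they contribute $O(|E|\log(\alpha\lambda))$.
3. *All other runs.* There are at most $2\alpha\lambda+1$ per epoch, each contributing $O(\lambda)$. Their total is $O(|E|)$.

Lemma 3 completes the proof. ∎

**Theorem 3.** *Every batch has, from every initial tree, offline schedules with the following bounds:*

*(a) makespan $O(T^*+\log m)$ and work $O(m\log m)$;*

*(b) makespan $O(T^*\log m)$ and work $O(m\log 2T^*)$;*

*(c) for each integer $P\ge2$, makespan $O((T^*+m/P)\log^2m)$ and work $O(W^*\log\log m+m\log P)$.*

*Proof.* In each case, we first move to the treap for $S_0$.

**(a)** Cut a schedule of makespan $T^*$ into pieces of $\lceil\log m\rceil$ time-slots, the last possibly shorter. For a piece that serves some request, let $S$ consist of $s$, $d$ and $d+1$ (if $d<n$) for each request $(s,d)$ it serves.

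Map each polygon vertex to the largest element of $S\cup\{0,n+1\}$ not exceeding it. This contracts sides of the polygon, and each contraction deletes the one triangle on that side. So each tree is mapped to a BST on $S$.

A flip whose four corners have distinct images is mapped to a flip. Any other flip leaves the image unchanged. Flips on disjoint pairs of triangles remain disjoint, so time-slots are mapped to time-slots. When $(s,d)$ is served, the triangles of $s$ and $d$ form a quadrilateral $p<s<d<p'$. Its corners have distinct images by the choice of $S$, so $s$ and $d$ are also adjacent in the image.

Expose $S$, rearrange it into the first image tree, run the image of the piece, and reverse everything. By Lemmas 1 and 3, this takes $O(\log m)$ time-slots and $O(|S|\log m)$ expected rotations. The sizes $|S|$ sum to at most $3m$.

**(b)** By Lemma 2, the batch can be partitioned into at most $T^*$ non-crossing sets. Apply Lemma 4.

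**(c)** Order the requests by Lemma 9. Let $D$ be the binary tree obtained by repeatedly halving this list, and let $F_w$ be the set of requests below a node $w$. Replacing each request by its two endpoints, Theorem 1 gives
$$\sum_w\operatorname{alt}(w)=O(W^*). \tag{2}$$

*Grouping.* We define sets $E_w$ and $R_w$ from the leaves upward. At a leaf, $E_w=\emptyset$ and $R_w=F_w$. At a node $w$ with children $w_1,w_2$, start from $R_{w_1}\cup R_{w_2}$ and remove non-crossing sets of exactly $P$ requests for as long as possible. Let $E_w$ be the set of removed requests and $R_w$ the remainder.

No $R_w$ contains $P$ pairwise non-crossing requests, so no $E_w$ contains $2P$ of them. Each $E_w$ is a union of $|E_w|/P$ non-crossing sets. Hence Lemma 10 applies to each nonempty $E_w$ with $\alpha=2P$ and $\omega=|E_w|/P$. By Lemma 2, it also applies to the remainder at the root, if nonempty, with $\alpha=P$ and $\omega=T^*$.

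These sets partition the batch. Once each is exposed, serving them takes in total $O((m/P+T^*)\log^2m)$ time-slots and $O(m\log(P\log m))$ expected rotations.

*Exposing the groups.* Let $A_w$ be the union of the sets $E_v$ over $w$ and its descendants $v$. With $V(A_w)$ exposed, process $w$ as follows, skipping empty sets:

1. Expose $V(E_w)$, serve $E_w$, and undo the exposure.
2. For $i=1,2$, expose $V(A_{w_i})$, process $w_i$, and undo the exposure.

At the root, we expose and process $A_w$, undo the exposure, and then expose and serve $R_w$. These two exposures take $O(m)$ rotations by Lemma 1.

A node with $A_w\ne\emptyset$ has $|F_w|\ge P$, and $D$ has $O(m/P)$ such nodes. So the other exposures take $O((m/P)\log m)$ time-slots.

Each exposure made while processing $w$ has at most $\operatorname{alt}(w)+4|E_w|$ runs. Indeed, without the $2|E_w|$ keys of $V(E_w)$ there are at most $\operatorname{alt}(w)$ runs, because $A_{w_i}\subseteq F_{w_i}$. Reinserting a key adds at most two runs.

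By (2), there are $O(W^*)$ runs over all these exposures. Their total length is $O(\sum_w|F_w|)=O(m\log m)$. Lemma 3 and (1) with $y=\log m$ bound their expected cost by $O(W^*\log\log m)$. Since $W^*\ge m$, the claimed work bound follows. ∎

## 5.5 The price of concurrency

**Theorem 4.** *There is a constant $C$ with the following property. Let $m$ be a sufficiently large power of two, and let $\log^4m\le T\le m/\log m$. Over all batches of $m$ requests on $2m$ nodes with $T^*\le T/(C\log^2m)$,*
$$\max\frac{W(T)}{W^*}=\Theta\big(\log\min\{T,\ m/T\}\big).$$

*Proof.* Put $Q=\min\{T,m/T\}$, so that $Q\ge\log m$.

For the upper bound, use Theorem 3(b), and Theorem 3(c) with $P=\lceil Cm\log^2m/T\rceil$. If $C$ is large enough, both schedules have makespan at most $T$. The first has work $O(W^*\log T)$. The second has work $O(W^*\log(m/T))$, because $m/T\ge\log m$.

For the lower bound, let $r=\lfloor(\log Q)/8\rfloor$ and $N=m/8^r$. Take a shift batch that satisfies Theorem 2(c). By Lemma 5, $T^*=O(T^{1/8}\log m)$. Since $\log^3m\le T^{3/4}$, this is at most $T/(C\log^2m)$ for large $m$.

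Moreover, $k\le(m/T)^{3/8}$, so $N\ge T(m/T)^{5/8}\ge48T$ for large $m$. Hence $T\le rN/48$. Theorem 2 gives $W(T)>rm/512$ and $W^*=O(m)$, and the ratio is $\Omega(\log Q)$. ∎

# 6 Next Steps

## 6.1 Algorithm

The schedules of Theorem 3 are planned centrally and are built from optimal schedules. We do not know whether a distributed algorithm with local information can follow the same trade-off.

Our lower bound requires a direct link for every request. Networks that forward messages over several hops are outside its scope, and their price of concurrency is a separate question.

## 6.2 Analysis

Theorem 4 needs a slack of order $\log^2m$ in the deadline, and it does not cover $T<\log^4m$ or $T>m/\log m$. It would be interesting to remove these restrictions.

The hard strings $c$ come from a counting argument, and we have not optimized the constants, so the separation is asymptotic. An explicit family with small constants would show whether the threshold appears at the sizes of reconfigurable datacenter networks such as [9].
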